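# SEQUENTIAL SPARSE BAYESIAN LEARNING WITH NOISE CONTINUATION: CONDITIONS FOR EXACT RECOVERY IN ANY UPDATE ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The hierarchical Bayesian Kalman filter learns sparse innovations with the sequential algorithm of Tipping and Faul. Karseras, Leung and Dai state that this algorithm recovers every $s$-sparse signal from noiseless data if the sensing matrix has unit columns and coherence $\mu<0.375/s$. We strengthen this guarantee, keeping noiseless data and unit columns. If the noise variance of the model is lowered gradually and the tolerance is small enough, then the algorithm succeeds *in every update order* in three settings. It recovers all $s$-sparse signals when $\mu<1/(2s-1)$, which is optimal. It recovers all $s$-sparse signals when the restricted isometry constant satisfies $\delta_{100s}\le1/10$. For a tight frame with $n\ge2m$ columns in $\mathbb R^m$, it recovers a signal with random support and i.i.d. Gaussian coefficients with high probability when $\mu\le c/(\sqrt s\log n)$. The proofs rest on a change of hyper-parameters that makes the cost function convex on well-conditioned sets of columns. At a fixed small noise variance, a poor update order can fail for $s=2$ at arbitrarily small coherence.

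**Index Terms—** sparse Bayesian learning, exact recovery, coherence, hidden convexity, continuation

## 1. INTRODUCTION

Every measurement in a wireless sensor network costs energy and bandwidth, so a recovery guarantee is judged by how many sensors it requires. The hierarchical Bayesian Kalman filter of Karseras, Leung and Dai [1] saves measurements by giving the innovations a sparse prior. Its hyper-parameters are learned with the sequential algorithm for Sparse Bayesian Learning (SBL) of [2]. Theorem 2 of [1] asserts exact recovery when $\mu<0.375/s$. For a redundant dictionary this needs of order $s^2$ sensors. It also depends on the order in which hyper-parameters are updated, which [2] leaves open.

Wipf and Rao [3] described the minima of the noiseless SBL cost. Recent analyses address convergence to stationary points [4] and large-system limits [5]. The closest work on recovery is by Ament and Gomes [6], who showed that a greedy form of the algorithm becomes stepwise regression as the noise variance vanishes. With the results of Tropp [7] and Soussen et al. [8], this gives the condition $\mu<1/(2s-1)$ for that limiting greedy method.

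More is known for other decoders. Orthogonal Matching Pursuit (OMP) succeeds under a constant restricted isometry bound [9]. Its average-case coherence guarantees assume decaying coefficients [10] or an additional bound on average coherence [11]. Methods based on the $\ell_1$ norm handle random supports and signs with $s$ of order $m/\log n$ in incoherent tight frames [12, 13].

We obtain guarantees of all three kinds for the sequential SBL updates themselves, at positive noise variance and with no greedy selection. The variance is lowered during the run. For tight frames with $\mu=O(m^{-1/2})$, and with the random supports and Gaussian amplitudes simulated in [1], the admissible sparsity rises from order $\sqrt m$ to order $m/\log^2n$.

Annealing the variance in SBL was proposed in [14]. Convexity on sparse sets and path following have been used for separable non-convex penalties [15, 16], and we borrow that strategy. The SBL cost is not separable, and its convex form is the main new ingredient here.

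Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 proves them.

## 2. SYSTEM MODEL

The filter of [1] tracks $x_t=x_{t-1}+q_t$ from $y_t=\Phi_tx_t+n_t$ and applies SBL to the prediction error. Like Theorem 2 of [1], our results concern one such inference problem with noiseless data:
$$y=\Phi x,\qquad \Phi\in\mathbb R^{m\times n}.$$
The columns $\phi_i$ have unit norm, and $\mu=\max_{i\ne j}|\phi_i^T\phi_j|$. The signal $x\neq0$ has support $\Lambda$ with $|\Lambda|\le s$. The constant $\delta_k$ is the largest value of $\|\Phi_\Omega^T\Phi_\Omega-I\|$ over $|\Omega|\le k$. Unmarked norms are Euclidean or spectral, and $\circ$ is the entrywise product.

### 2.1. The sequential algorithm

Let $\gamma_i=1/\alpha_i\ge0$ be the prior variances, $\Gamma=\operatorname{diag}(\gamma)$, and $\sigma^2>0$ the noise variance of the model. An index is *active* if $\gamma_i>0$. The cost and the posterior mean are
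$$\mathcal L=\log\det C+y^TC^{-1}y,\qquad \hat x=\Gamma\Phi^TC^{-1}y,\qquad C=\sigma^2I+\Phi\Gamma\Phi^T.$$
An *update* minimises $\mathcal L$ over a single $\gamma_i$, and so adds, re-estimates or deletes that index [2]. The resulting decrease $\Delta_i$ is its *gain*. Put
$$S_i=\phi_i^TC^{-1}\phi_i,\quad Q_i=\phi_i^TC^{-1}y,\quad Z_i=Q_i^2/S_i,\quad \psi(u)=u-\log(1+u).$$
Adding $h\ge-\gamma_i$ to $\gamma_i$ changes the cost by $\log(1+hS_i)-hQ_i^2/(1+hS_i)$, and $\gamma_iS_i<1$. Substituting $1+\omega=1/(1+hS_i)$ gives
$$\Delta_i=\max\Big\{\omega(1-Z_i)-\psi(\omega):\ -1<\omega\le\frac{\gamma_iS_i}{1-\gamma_iS_i}\Big\}.\tag{1}$$
Thus $\Delta_i=\psi(Z_i-1)$ whenever $Z_i\ge1$ or the updated $\gamma_i$ is positive. An inactive index has positive gain exactly when $Z_i>1$.

### 2.2. Lowering the noise variance

Fix a tolerance $0<\eta\le1/60$ and a step $\varepsilon>0$. An update is *eligible* if its gain exceeds $\eta$ or if it deletes an active index. A state with no eligible update is *settled*.

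A *continuation run* starts from $\gamma=0$ and $\sigma\ge\|\Phi^Ty\|_\infty$, which is a settled state. It then repeats two steps:

1. Divide $\sigma^2$ by $1+\varepsilon$, keeping $\gamma$.
2. Perform eligible updates until the state is settled.

The order in step 2 may be cyclic, random, greedy or adversarial. The step terminates because $\mathcal L$ is bounded below and every addition gains more than $\eta$. Since $\psi(1)$ and $\psi(-1/2)$ exceed $\eta$, a settled state satisfies
$$Z_i\le2\ \text{ for all } i,\qquad Z_i\ge\tfrac12\ \text{ for active } i.\tag{2}$$

We say that a run *recovers* $x$ if every settled state has both of these properties:

- $\|\hat x-x\|\le3\sigma\sqrt s$.
- If $\sigma\le\min_{i\in\Lambda}|x_i|/(4\sqrt s)$, the active set equals $\Lambda$.

In a continuation run that recovers $x$, we therefore have $\hat x\to x$, and the exact support is found after finitely many updates.

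## 3. SEQUENTIAL INFERENCE WITH CONTINUATION

### 3.1. A convex form of the cost function

**Theorem 1.** *Let $\Omega$ be an index set and $G=\Phi_\Omega^T\Phi_\Omega$. Suppose that $\lambda>0$ and $0<\theta\le1$ satisfy*
$$G\succeq\lambda I,\qquad \|(G-\lambda I)\circ(G-\lambda I)\|\le(1-\theta)\lambda^2.\tag{3}$$
*Restrict $\gamma$ to be supported in $\Omega$, and set $t_i=1/(\gamma_i+\sigma^2/\lambda)$. Then, for every $y$ and $\sigma>0$, the function $\mathcal L+\theta\sum_i\log t_i$ is convex on $(0,\lambda/\sigma^2]^\Omega$. In particular, the restricted cost has a unique minimiser.*

*Condition (3) holds in the following cases:*

- *If $|\Omega|\le s$ and $\mu\le1/(2s-1)$, it holds with $\lambda=s/(2s-1)$ and $\theta=1/s$.*
- *If $\|G-I\|\le1/10$, it holds with $\lambda=0.9$ and $\theta=0.97$.*

The restricted problem thus has no spurious local minima. It remains to keep the algorithm inside such a set of columns.

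### 3.2. Performance Guarantees

**Theorem 2.** *In the noiseless setting, every continuation run recovers every $s$-sparse signal under either of the following conditions.*

*(a) $\tau:=1-(2s-1)\mu>0$, with $\eta\le\tau^2/(60s^2)$ and $\varepsilon\le\tau^2/(60s)$.*

*(b) $\delta_{100s}\le1/10$, with $\eta\le1/60$ and $\varepsilon\le\eta/20$.*

*Moreover, if $\mu<1/(2s-1)$ and an eligible update of largest gain is always chosen, no continuation is needed. Started from $\gamma=0$ at any fixed $\sigma>0$, with any $\eta\le1/60$, the algorithm activates only indices in $\Lambda$ and recovers $x$.*

The coherence constant is optimal for any decoder [17]. The $2s$ vertices of a regular simplex have coherence $1/(2s-1)$ and sum to zero, so two different $s$-sparse signals give the same data. Condition (b) is a standard restricted isometry assumption, met with high probability by column-normalised Gaussian matrices with $m$ of order $s\log(en/s)$.

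For random signals a far weaker coherence bound suffices.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$, $|\Lambda|=s$, and*
$$\mu\sqrt s\,\log n\le c,\qquad \|\Phi_\Lambda^T\Phi_\Lambda-I\|\le1/10.$$
*Let the entries of $x$ on $\Lambda$ be i.i.d. with an even log-concave density, such as a Gaussian, and let $y=\Phi x$. With probability at least $1-1/n$, every continuation run with $\eta,\varepsilon\le1/(60s)$ activates only indices in $\Lambda$ and recovers $x$.*

*If $\Lambda$ is a uniformly random $s$-subset, the second assumption can be replaced by $s\|\Phi\|^2/n\le c$. The probability is then at least $1-2/n$.*

A tight frame has $\|\Phi\|^2/n=1/m$. If also $n\ge2m$, the Welch bound gives $1/m\le2\mu^2$, so the coherence assumption alone suffices. When $\mu=O(m^{-1/2})$, the theorem allows $s$ of order $m/\log^2n$, which is optimal up to the logarithms. The $\ell_1$ results [12, 13] save one logarithm and allow arbitrary magnitudes.

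### 3.3. The order matters at a fixed variance

Let $d\ge2$ and $v=d^{-1/2}\sum_{j\le d}e_j$. Take the columns $e_1,\dots,e_d$ and $(v\pm e_{d+1})/\sqrt2$. The coherence is $1/\sqrt{2d}$, and $y=v$ is a combination of the last two columns.

Fix $\sigma\le1/d$ and update the first $d$ indices in turn. Each update is eligible and sets $\gamma_j=1/d-\sigma^2$. Afterwards these indices have $Z_j=1$, while the two correct indices have $Z=d^2/(d+\sigma^{-2})<1$. All gains vanish and the support is wrong. No coherence bound can therefore cover all update orders at a fixed small variance.

## 4. PROOFS

Dividing $x,y$ by $\sigma$ and $\gamma$ by $\sigma^2$ preserves all $Z_i$ and all gains. We use these units, so that $\sigma=1$, except when comparing two noise levels.

### 4.1. Proof of Theorem 1

Let $x=\Phi_\Omega^\dagger y$. This is the signal itself when $\Lambda\subseteq\Omega$. Put
$$W=\Phi_\Omega^TC^{-1}\Phi_\Omega=(G^{-1}+\Gamma)^{-1},$$
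and let $Q$ denote $(Q_i)_{i\in\Omega}$. Up to an additive constant in $\mathcal L$,
$$\mathcal L=-\log\det W+x^TWx,\quad S_i=W_{ii},\quad Q=Wx,\quad x-\hat x=G^{-1}Q.\tag{4}$$

Define $T=\operatorname{diag}(t)$, $A=\lambda^{-1}I-G^{-1}\succeq0$, $B=A^{1/2}$ and $N=I-BTB$. Then $W^{-1}=T^{-1}-A$. Since $T\preceq\lambda I$, we have $N\succeq I-\lambda A=\lambda G^{-1}\succ0$. The Woodbury and determinant identities give $W=T+TKT$ with $K=BN^{-1}B$, and
$$\mathcal L=-\sum_i\log t_i+\log\det N+x^TTx+(BTx)^TN^{-1}(BTx).$$

The third term is linear in $t$. The fourth is convex, because $(v,N)\mapsto v^TN^{-1}v$ is jointly convex for $N\succ0$ and both arguments are affine in $t$. The Hessian of the second term is $-K\circ K$. Now
$$0\preceq K\preceq K_0:=\lambda^{-1}BGB=\lambda^{-2}(G-\lambda I).$$
The Schur product theorem and (3) give
$$K\circ K\preceq K_0\circ K_0\preceq(1-\theta)\lambda^{-2}I\preceq(1-\theta)T^{-2}.$$
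The first term has Hessian $T^{-2}$, so the convexity claim follows. The cost is then strictly convex, and it diverges when any $t_i\to0$. It therefore has a unique minimiser.

For the two cases, write $E=G-I$. Then $(G-\lambda I)\circ(G-\lambda I)=(1-\lambda)^2I+E\circ E$, and
$$\|E\circ E\|\le\max_i\sum_jE_{ij}^2\le\|E\|^2.$$
In the first case $G\succeq(1-(s-1)\mu)I\succeq\lambda I$, and the norm in (3) is at most
$$\frac{(s-1)^2+(s-1)}{(2s-1)^2}=(1-1/s)\lambda^2.$$
In the second case $G\succeq0.9I$, and the norm is at most $0.02\le0.03\lambda^2$. ∎

We record some consequences. The diagonal entries in (3) force $1/2<\lambda\le1$. From $W=T+TKT$ and $0\preceq K\preceq K_0$,
$$T\preceq W\preceq\frac{\|G\|}{\lambda}T,\qquad t_i\le S_i\le\frac{t_i}{\lambda}\le1,\qquad Q=T(x+AQ).\tag{5}$$
When $\|G-I\|\le1/10$ we always take $\lambda=0.9$ and $\theta=0.97$. Then
$$W\preceq\tfrac{11}{9}T,\qquad\|A\|\le0.21,\qquad\|TA\|\le\tfrac15,\qquad\|I-G^{-1}\|\le\tfrac19.\tag{6}$$

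### 4.2. Gains and distance from the minimum

Let $\Omega\supseteq\Lambda$ satisfy (3), and let $t^*$ be the restricted minimiser. For a state supported in $\Omega$, define the *excess* $\mathcal E=\mathcal L(t)-\mathcal L(t^*)$. Updates within $\Omega$ do not increase it, and their gains are at most $\mathcal E$.

The function $\psi(u)/u^2=\int_0^1v(1+uv)^{-1}dv$ is decreasing, equals $1/2$ at zero, and exceeds $0.3$ at one. Hence
$$\psi(u)\ge0.3u^2,\qquad\psi(au)\le2a^2\psi(u)\qquad(-1<u\le1,\ 0<a\le1).\tag{7}$$

**Lemma 1.**

*(i) $\mathcal E\ge\theta\sum_i\psi(t_i/t_i^*-1)$.*

*(ii) If $\Delta_i\le\theta^2/50$ for all $i\in\Omega$, then $\mathcal E\le(8/\theta)\sum_{i\in\Omega}\Delta_i$.*

*(iii) At a settled state, $x^TWx\le4s$, and dividing $\sigma^2$ by $1+\varepsilon$ increases $\mathcal E$ by at most $\varepsilon(|\Omega|+4s)$.*

*Proof.* (i) Apply the tangent inequality to $\mathcal L+\theta\sum\log t_i$ at $t^*$, and use $\nabla\mathcal L(t^*)^T(t-t^*)\ge0$.

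(ii) Since $\partial\mathcal L/\partial\gamma_i=S_i(1-Z_i)$, we have $t_i\,\partial\mathcal L/\partial t_i=w_i(Z_i-1)$, where $w_i=S_i/t_i\in[1,2]$. The tangent inequality at $t$ gives
$$\mathcal E\le\sum_ih_i(u_i),\qquad h_i(u)=w_i(1-Z_i)u-\theta\psi(u),$$
where $u_i=t_i^*/t_i-1\in(-1,\lambda\gamma_i]$.

Because $S_i\ge t_i$, the range of $\omega$ in (1) contains $(-1,\lambda\gamma_i]$. For $-1<u\le\min(1,\lambda\gamma_i)$, take $\omega=\theta u/(2w_i)$. By (7), $\Delta_i\ge\theta h_i(u)/(2w_i^2)$, and so $h_i(u)\le8\Delta_i/\theta$.

This covers $u_i\le1$. If $u_i>1$, it gives $h_i(1)\le0.16\,\theta$, whence
$$h_i'(1)=h_i(1)-\theta(\log2-\tfrac12)<0.$$
By concavity, $h_i(u_i)\le h_i(1)\le8\Delta_i/\theta$.

(iii) Let $Y=x^TWx$. By (2) and (5), $Q_i^2\le4t_i$. Therefore
$$Y=\sum_{i\in\Lambda}x_iQ_i\le2\sqrt{s\,x^TTx}\le2\sqrt{sY},$$
and $Y\le4s$.

In the original units the cost is $\log\det H+x^TH^{-1}x$, with $H=\sigma^2G^{-1}+\Gamma$, plus a term independent of $\gamma$. After the reduction, $H/(1+\varepsilon)\preceq H'\preceq H$. So this expression rises by at most $\varepsilon Y$ at the current state, and falls by at most $\varepsilon|\Omega|$ at any state. ∎

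In particular, suppose that $\Omega=\Lambda$ satisfies (3) and $\eta\le\theta^2/50$. As long as a continuation run has activated only indices in $\Lambda$, all its states satisfy
$$\mathcal E\le8s\eta/\theta+5s\varepsilon.\tag{8}$$
At any settled state supported in $\Lambda$, (2), (4) and (5) give $\|\hat x-x\|\le2\sqrt{2s}<3\sqrt s$. If $\min_\Lambda|x_i|\ge4\sqrt s$, all of $\Lambda$ is then active. Thus a run that stays inside $\Lambda$ recovers $x$.

### 4.3. Proof of Theorem 2

**Part (a).** Take $\Omega=\Lambda$ and $\theta=1/s$. For $j\notin\Lambda$, write $\phi_j=\Phi_\Lambda b+p$ with $p$ orthogonal to the columns in $\Lambda$. As in [7],
$$\|b\|_1=\|G^{-1}\Phi_\Lambda^T\phi_j\|_1\le\frac{s\mu}{1-(s-1)\mu}\le\beta:=1-\tau.$$
We claim that every state supported in $\Lambda$ satisfies
$$Z_j\le\beta^2\max_{i\in\Lambda}Z_i.\tag{9}$$
This extends the exact recovery condition of [7, 8] to arbitrary prior and noise variances.

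The matrix $C$ is the identity on the orthogonal complement of the columns in $\Lambda$. Hence $Q_j=b^TQ$ and
$$S_j=\|p\|^2+b^TWb=1-b^T(G-W)b.$$
Put $u=\sum_i|b_i|\sqrt{S_i}$ and $v=\sum_i|b_i|\sqrt{1-S_i}$. The triangle inequality in $\mathbb R^2$ gives $u^2+v^2\le\beta^2$. The matrix $G-W$ is positive semidefinite with diagonal $1-S_i$, so $S_j\ge1-v^2$. Consequently
$$u^2\le\beta^2-v^2\le\beta^2S_j.$$
Since $Q_j^2\le u^2\max_\Lambda Z_i$, this proves (9).

In a continuation run, (8) and (7) give $\mathcal E\le13\tau^2/60<\psi(\tau)$. Hence $Z_i\le1+\tau$ on $\Lambda$. By (9), $Z_j\le(1-\tau)^2(1+\tau)<1$ outside $\Lambda$. By induction, no wrong index is ever added.

**The largest-gain rule.** If $j\notin\Lambda$ is eligible, then $Z_j>1$. By (9), some $i\in\Lambda$ has $Z_i>Z_j$, and hence a strictly larger gain. The run stays inside $\Lambda$, whatever $\sigma$ is.

**Part (b).** Consider a settled state and any set $\Omega$ of size at most $100s$ that contains $\Lambda$ and the active set. By (5), (6) and Lemma 1(iii),
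$$\sum_{i\in\Omega}Z_i\le x^TWT^{-1}Wx\le\tfrac{11}{9}x^TWx\le5s.\tag{10}$$
An index that is active or has positive gain satisfies $Z_i\ge1/2$. So $\Omega$ contains at most $10s$ such indices. After the next noise reduction, Lemma 1 gives
$$\mathcal E\le80s\eta/0.97+104s\varepsilon<88s\eta.\tag{11}$$

Now follow the updates at this new level. Let $\Omega$ consist of $\Lambda$ and all indices that have been active during the level so far. Initially $|\Omega|\le11s$, and each update adds at most one index. While $|\Omega|\le100s$, all states of the level are supported in $\Omega$, so (11) bounds their total gain. There have thus been fewer than $88s$ additions, and $|\Omega|<99s$. The size $100s$ is never reached. By induction from $\gamma=0$, (10) holds at every settled state.

Equations (4) and (10) now give $\|\hat x-x\|\le\sqrt{5s}/0.9<3\sqrt s$.

Suppose that $\min_\Lambda|x_i|\ge4\sqrt s$. For $i\in\Lambda$ we have $|\hat x_i|\ge\sqrt s$ and $0\le\hat x_iQ_i=\gamma_iS_iZ_i\le2$. Hence $\|Q_\Lambda\|^2\le4$. For $j\in\Omega\setminus\Lambda$, (5) gives $Q_j=t_j(AQ)_j$. By (6), $\|Q\|^2\le4+\|Q\|^2/25$, and so
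$$Z_j\le t_j(AQ)_j^2\le0.21^2\cdot\tfrac{25}{6}<\tfrac12.$$
By (2), no such $j$ is active. ∎

### 4.4. Sensitivity and concentration

From now on $\Omega=\Lambda$ and $\|G-I\|\le1/10$. The symbol $\lesssim$ hides absolute constants that do not depend on $c$.

For $z\in\mathbb R^\Lambda$, let $\mathcal L_z$ be the restricted cost for the data $\Phi_\Lambda z$. Let $t(z)$ be its minimiser, and let $q(z)$ be the vector $Q$ there. The map $q$ is odd. All gains in $\Lambda$ vanish at the minimiser, so
$$q_i^2\le S_i\le t_i/\lambda\le1.\tag{12}$$

**Lemma 2.** *The map $q$ is Lipschitz with an absolute constant. For every vector $b$, the function $f=b^Tq$ satisfies*
$$\|T^{-1/2}\nabla f(z)\|\lesssim\|T^{1/2}b\|$$
*almost everywhere, where $T=\operatorname{diag}(t(z))$.*

*Proof.* The minimiser is unique and stays in a compact subset of the domain when $z$ is bounded. It is therefore continuous in $z$. Let $z'=z+h$, use primes for quantities at $t(z')$, and set $\rho_i=t_i'/t_i-1$. Theorem 1 for $\mathcal L_{z'}$ and the optimality conditions at $t$ and $t'$ give
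$$\theta\sum_i\frac{\rho_i^2}{1+\rho_i}\le\big(\nabla\mathcal L_{z'}(t)-\nabla\mathcal L_z(t)\big)^T(t-t')=-\sum_i\frac{(Wh)_i\,\big(2q_i+(Wh)_i\big)\,\rho_i}{t_i}.$$
Here we used $\partial(z^TWz)/\partial t_i=(Wz)_i^2/t_i^2$. For small $h$, (12) and (6) yield
$$\|\rho\|\lesssim\|T^{-1/2}Wh\|\lesssim\|T^{1/2}h\|.$$

The identity $W'-W=W'(T^{-1}-T'^{-1})W$ gives
$$q'-q=W'h+W'T'^{-1}(\rho\circ q).$$
Using (6) and (12) again, $\|T^{-1/2}(q'-q)\|\lesssim\|T^{1/2}h\|$ for small $h$. This holds at every $z$, and $T\preceq I$. Both claims follow. ∎

The next lemma combines a Hardy inequality with the usual derivation of moment bounds from a Poincaré inequality [18].

**Lemma 3.** *Let the $z_i$ be i.i.d. with an even log-concave density $p$. Put $\kappa=1/p(0)$ and $d_i=1/(1+|z_i|)$. For a Lipschitz function $g$, let*
$$V(g)=\kappa\sum_i(\partial_ig/d_i)^2.$$
*If $g$ is odd and bounded, then $\|g\|_{L^k}\le k\,\|V(g)^{1/2}\|_{L^k}$ for all $k\ge2$.*

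*Proof.* Log-concavity gives $p(u+v)p(0)\le p(u)p(v)$ for $u,v\ge0$. Hence $\mathbb P(z_1>u)\le\kappa p(u)/2$. For a Lipschitz function $f$ of one variable, Cauchy–Schwarz gives
$$(f(z)-f(0))^2\le\Big|\int_0^z(1+|u|)^2f'(u)^2\,du\Big|.$$
Taking expectations, $\operatorname{Var}f\le\kappa\,\mathbb E[(1+|z_1|)^2f'(z_1)^2]$. By tensorisation of variance, $\operatorname{Var}f\le\mathbb EV(f)$ in any dimension.

Apply this to $\operatorname{sign}(g)|g|^{k/2}$, which is odd and so has mean zero. We obtain $\mathbb E|g|^k\le k^2\,\mathbb E[|g|^{k-2}V(g)]$. Hölder's inequality completes the proof. ∎

We also use a Chernoff bound. For independent $X_i\in[0,a]$, the inequality $e^u\le1+2u$ on $[0,1]$ gives
$$\mathbb P\Big(\sum X_i\ge2\,\mathbb E\sum X_i+av\Big)\le e^{-v}.\tag{13}$$

### 4.5. Proof of Theorem 3

Put $\ell=\log n$ and $\nu=c/\ell$, so that $\mu\sqrt s\le\nu$. We take $c$ small enough for the inequalities below.

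For $1\le j\le n$, let $a_j$ be column $j$ of $\Phi^T\Phi-I$, restricted to $\Lambda$, and let $b_j=G^{-1}a_j$. Since $b_j=a_j-(G-I)b_j$,
$$\|b_j\|\le2\nu,\qquad\|b_j\|_\infty\le\mu+2\nu^2.$$
Define $F(z)=\max_j|b_j^Tq(z)|$. We shall show that, with probability at least $1-1/n$,
$$F(\kappa x)\le\tfrac12\quad\text{for all }\kappa\ge0.\tag{14}$$

**Step 1: (14) implies recovery.** Consider a state of a run that has so far stayed inside $\Lambda$, and put $q=q(x/\sigma)$. Let $\rho_i=t_i/t_i^*-1$. By (8) and Lemma 1(i), $\sum\psi(\rho_i)\le0.23<\psi(1)$. Hence $\|\rho\|\le1$ by (7).

From (5), $(I-TA)(Q-q)=\rho\circ q$. By (6) and (12), $\|Q-q\|\le2$. For $j\notin\Lambda$, the decomposition in Section 4.3 now gives
$$|Q_j|=|b_j^TQ|\le\tfrac12+4\nu,\qquad S_j\ge1-a_j^Tb_j\ge1-2\nu^2.$$
Thus $Z_j<1$, and the run never leaves $\Lambda$.

**Step 2: deterministic bounds.** Let $d_i=1/(1+|z_i|)$. For $i\in\Lambda$ we have $b_i=(I-G^{-1})e_i$. So $z=(G^{-1}+\Gamma)q$ reads
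$$z_i=(1+\gamma_i)q_i-b_i^Tq.$$
Multiply by $\sqrt{t_i/\lambda}\le1$, and use $1+\gamma_i\le1/t_i$ and (12). This gives
$$|q_i|\le\sqrt{t_i/\lambda}\le d_i\,(3+|b_i^Tq|).\tag{15}$$
By (6), $\|q\|\le3\|d\|+\|q\|/9$. Therefore
$$F(z)\le2\nu\|q\|\le\min\big(8\nu\|d\|,\ 2\nu\sqrt s\big).\tag{16}$$
If $s\le\ell^2$, this already proves (14). Assume from now on that $s>\ell^2$. Then $\|b_j\|_\infty\le3c/\ell^2$.

**Step 3: small noise levels.** Rescale $x$ so that the density of its entries equals one at zero. This does not affect (14). The entries of $z=\kappa x$ then have density at most $1/\kappa$, with equality at zero, so $\mathbb Ed_i^2\le2/\kappa$.

At $\kappa=s$, (13) gives $\|d\|^2\le4+3\ell$ except with probability $n^{-3}$. Each $d_i$ decreases with $\kappa$. On this event, (16) proves (14) for all $\kappa\ge s$.

**Step 4: one intermediate level.** Fix $0<\kappa\le s$. Split $b_j=b_j'+b_j''$, where $b_j'$ keeps the entries of magnitude at most $\nu/\sqrt{\kappa\ell}$. Then $\|b_j''\|_1\le4\nu\sqrt{\kappa\ell}$. Define
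$$U=\max_j\sum_i|b_{ji}''|\,d_i,\qquad R=\kappa\max_j\sum_i(b_{ji}')^2d_i^2.$$
Each sum in $U$ has mean at most $6\nu\sqrt\ell\le6c$ and terms at most $3c/\ell^2$. Each sum in $R$, including the factor $\kappa$, has mean at most $8\nu^2$ and terms at most $\nu^2/\ell$. By (13) and a union bound,
$$\mathbb P\big(U>\tfrac1{50}\big)\le n\,e^{-\ell^2/(300c)},\qquad\mathbb P\big(R>17\nu^2+\nu^2v/\ell\big)\le e^{-v}.\tag{17}$$

Let $f_j=b_j'^Tq$ and $M=\max_j|f_j|$. By (15),
$$|F-M|\le(3+F)\,U.\tag{18}$$
Let $\chi$ equal one on $[0,3/4]$, vanish on $[1,\infty)$, and be linear in between. The functions $g_j=f_j\,\chi(M)$ are odd, bounded and Lipschitz. Almost everywhere, $\nabla M$ is one of the vectors $\pm\nabla f_l$, so
$$V(g_j)\lesssim\mathbf 1_{\{M\le1\}}\max_lV(f_l).$$

If $M\le1$ and $U\le1/50$, then (18) gives $F\le2$, and (15) gives $t_i\le25d_i^2$. By Lemma 2,
$$V(f_l)\lesssim\kappa\|T^{-1/2}\nabla f_l\|^2\lesssim\kappa\|T^{1/2}b_l'\|^2\lesssim R.$$
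In all cases, (15) and (16) give $t_i\lesssim nd_i^2$. Lemma 2 and $\kappa\le n$ then give $V(f_l)\lesssim n^2$.

Take $k=8\ell$. Lemma 3 and (17) yield
$$\|g_j\|_{L^k}\lesssim\ell\Big(\nu+n\big(n\,e^{-\ell^2/(300c)}\big)^{1/k}\Big)\lesssim c.$$
For small $c$, Markov's inequality gives
$$\mathbb P\big(|g_j|>\tfrac14\big)\le e^{-k}=n^{-8}.\tag{19}$$

**Step 5: all intermediate levels.** The tail bound in the proof of Lemma 3 gives $\mathbb E|x_i|\le1/2$. So $\|x\|\le n^3$ except with probability $1/(2n^2)$.

Place a grid of spacing $n^{-3}$ on $[0,s]$. By (17) and (19), except with probability $2n^{-3}$, we have $U\le1/50$ and $\max_j|g_j|\le1/4$ at every positive grid point. By Lemma 2, when $\|x\|\le n^3$ the function $F(\kappa x)$ varies by $O(\nu)\le1/10$ between consecutive grid points.

We show by induction that $F\le1/3$ on the grid. It holds at zero, where $F=0$. If it holds at one point, then $F<1/2$ up to and including the next. There (18) gives $M<3/4$, so $g_j=f_j$ and $M\le1/4$. Applying (18) again gives $F\le1/4+3.5/50<1/3$.

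This proves (14) on $[0,s]$. The total failure probability is at most $3n^{-3}+1/(2n^2)\le1/n$.

**Step 6: random supports.** Tropp [12, Theorem B] proves the following for an absolute constant $c'>0$. If $u\ge1$ and
$$\sqrt{u\mu^2s\log(s+1)}+s\|\Phi\|^2/n\le c'\delta,$$
then a uniformly random $s$-subset has $\|G-I\|\le\delta$ except with probability $s^{-u}$. For $s\ge2$, take $\delta=1/10$ and $u=\log n/\log s$. Our assumptions imply this condition when $c$ is small. For $s=1$ we have $G=I$. ∎

## 5. CONCLUSIONS

After a change of hyper-parameters, the SBL cost is convex on well-conditioned sets of columns. With gradual lowering of the noise variance, this lets the sequential algorithm recover sparse signals in any update order. The guarantee covers all $s$-sparse signals at the optimal coherence threshold or under restricted isometry. For well-conditioned supports and i.i.d. even log-concave amplitudes, it covers coherence of order $1/(\sqrt s\log n)$.

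These results concern noiseless data at one time instant. We have not established the last guarantee for arbitrary magnitudes with random signs, nor the stability of the full filter over time.
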